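\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\renewcommand\theenumi{(\roman{enumi})}
\renewcommand\labelenumi{\theenumi}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Fix}{\operatorname{Fix}}

\begin{document}

\title{Strong convergence and perturbation resilience of Generalized Modular String-Averaging with infinitely many affine constraints: sharp conditions on the control}
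\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Generalized Modular String-Averaging (GMSA) methods whose infinitely many input operators have affine fixed point sets, and impose no regularity on this family of sets. This covers infinite systems of linear equations, for which bounded regularity fails. Under an admissible control, the $n$-th operator is used at least once in every $M_n$ consecutive iterations. We show that this does not ensure strong convergence, even for Kaczmarz's method, so Sakai's theorem on quasi-periodic products of projections does not extend to infinitely many subspaces. We then find sharp conditions which do ensure it. They concern the congestion $\kappa(t)$ of the control, which measures how rarely used operators cluster before time $t$. Bounded congestion gives strong convergence and bounded perturbation resilience, and no weaker growth bound does. If the waiting times of the $n$-th operator are comparable to $M_n$, then the bound $\kappa=O(h)$ suffices if and only if $\sum_p 1/h(2^p)=\infty$. With no assumption on the congestion, waiting times comparable to $\exp(n^{\alpha})$ guarantee strong convergence if and only if $\alpha\ge1/2$. We give applications to superiorization and to Dynamic String-Averaging.
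\end{abstract}

\section{Introduction}

String-averaging methods, due to Censor, Elfving and Herman \cite{CEH}, seek a common point of a family of sets by composing and averaging operators attached to these sets. Reich and Zalas \cite{RZ} allowed these operations to be nested. The Generalized Modular String-Averaging (GMSA) procedure of Barshad, Gibali and Reich \cite{BGR} admits infinitely many input operators, finitely many of which enter each iteration. The customary requirement on their selection is that the control be admissible: the $n$-th operator is used at least once in every $M_n$ consecutive iterations. Weak convergence under such controls goes back to Browder \cite{Browder}; see also Combettes \cite{Combettes}.

Barshad and Censor \cite{BC} recently studied strong convergence and bounded perturbation resilience of GMSA methods under an arbitrary admissible control. They assume that the family of fixed point sets is boundedly regular. This assumption excludes the most basic problem with infinitely many constraints, namely, a system of infinitely many independent linear equations (Remark \ref{rem:reg}). Moment problems and reconstruction from countably many measurements are of this form.

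For finitely many closed subspaces no regularity is needed. Halperin \cite{Halperin} proved strong convergence of cyclic projections, and Sakai \cite{Sakai} proved it for every quasi-periodic, that is, admissible, order. Without bounded gaps the convergence is weak \cite{AA} and can fail in norm \cite{KM,KP}. The question of whether Sakai's theorem survives for countably many subspaces goes back to \cite{Sakai}; see the account in \cite{Ginat} and the related recent work of Eskandari and Moslehian \cite{EM}. The constant in Sakai's argument depends on $\sup_nM_n$, which is necessarily infinite in this case. Kwapie\'n and Mycielski \cite{KwM} obtained strong convergence of Kaczmarz's method for certain infinite systems, but their assumptions concern the equations and not the control. As far as we know, the question has remained open even for hyperplanes.

In this paper we answer it in the negative and determine how admissibility has to be strengthened. Call a use of the $n$-th operator \emph{rare} for a window of iterations if $M_n$ is at least the length of the window. The \emph{congestion} $\kappa(t)$ is the largest number of rare uses in a window before time $t$. Call the control \emph{steady} if all waiting times of the $n$-th operator, including the first one, are comparable to $M_n$. For GMSA methods with affine fixed point sets we prove the following (Theorems \ref{thm:main} and \ref{thm:sharp}), where $h$ is any nondecreasing function.
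\begin{enumerate}
\item All admissible controls with $\kappa=O(h)$ guarantee strong convergence if and only if $h$ is bounded.
\item All steady controls with $\kappa=O(h)$ guarantee strong convergence if and only if $\sum_p1/h(2^p)=\infty$.
\item All steady controls with $M_n$ comparable to $\exp(n^\alpha)$ guarantee strong convergence if and only if $\alpha\ge1/2$.
\end{enumerate}
The first statement contains the theorems of Halperin and Sakai, and it applies to the control $0,1,0,2,0,1,0,3,\dots$ of \cite[Example 2.36]{BC}. By the third, a steady method can safely bring about $(\log k)^2$ constraints into play during its first $k$ iterations, and the exponent $2$ is optimal. In all the positive cases the method is also bounded perturbation resilient, with an explicit limit, and the operators need not be nonexpansive. All the counterexamples are instances of Kaczmarz's method.

As in Sakai's proof, we look for iterates which are close to all the subspaces used so far. The difficulty is that these subspaces are visited on unboundedly many time scales. Treating each scale separately costs a factor equal to the number of scales, which is too much for the sharp results. Our main estimate, Lemma \ref{lem:key}, avoids this loss by matching the time scales with the spectral bands of one positive operator. It is modeled on the trace theorem for parabolic function spaces \cite{LM}, and we combine it with a stopping-time argument of Calder\'on--Zygmund type \cite{Stein}. The counterexamples use the familiar fact that many projections through small angles rotate a vector with little loss of norm; compare \cite{KPH,KP}.

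Section \ref{sec:prelim} describes the algorithm and the controls. Section \ref{sec:conv} contains the main estimate and the convergence theorem. Section \ref{sec:sharp} shows that our conditions are sharp, and Section \ref{sec:apps} treats superiorization and Dynamic String-Averaging.

\section{Preliminaries}\label{sec:prelim}

We work in a real Hilbert space $\Hs$ and use the following notation.
\begin{itemize}
\item $\N=\{0,1,2,\dots\}$. An \emph{interval} is a finite set of consecutive elements of $\N$, and its length $|J|$ is its cardinality.
\item $Id$ is the identity, and $\Fix T$ is the fixed point set of an operator $T$.
\item For a nonempty, closed and convex set $C$, $P_C$ is the metric projection onto $C$ and $d(x,C)=\|x-P_Cx\|$.
\item $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants.
\end{itemize}

\subsection{The operators and the algorithm}

An operator $U:\Hs\to\Hs$ is a \emph{cutter} if $\langle z-Ux,x-Ux\rangle\le0$ for all $x\in\Hs$ and $z\in\Fix U$. It is \emph{$\rho$-strongly quasi-nonexpansive} if $\|Ux-z\|^2\le\|x-z\|^2-\rho\|Ux-x\|^2$ for all such $x$ and $z$. Fix input operators $\{U_n\}_{n\in\N}$ and $\varepsilon\in(0,1]$. Nothing below changes if the family is finite.

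\begin{defn}
\emph{Modules} are defined recursively. Each relaxation $Id+\alpha(U_n-Id)$ with $\alpha\in[\varepsilon,2-\varepsilon]$ is a module. A convex combination of modules with weights in $[\varepsilon,1]$ is a module, and so is a composition of modules. The \emph{size} of a module is the number of occurrences of input operators in the expression which defines it. Its \emph{index set} consists of those $n$ for which $U_n$ occurs.
\end{defn}

\begin{alg}\label{alg}
Given $x^0\in\Hs$, modules $\{T_k\}_{k\in\N}$ and numbers $\{\lambda_k\}_{k\in\N}$, set
\[
x^{k+1}:=S_kx^k,\qquad\text{where }S_k:=Id+\lambda_k(T_k-Id).
\]
\end{alg}

We make the following assumptions.
\begin{itemize}
\item[(A1)] Each $U_n$ is a cutter, $C_n:=\Fix U_n$ is a closed affine subspace, and $C:=\bigcap_nC_n\ne\emptyset$. There is $\delta>0$ such that $\|U_nx-x\|\ge\delta\,d(x,C_n)$ for all $n$ and $x$.
\item[(A2)] The sizes of the modules $T_k$ are bounded by an integer $b$.
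\item[(A3)] For each $k$, either $\lambda_k\in[\varepsilon,1]$, or $T_k$ is $\rho$-strongly quasi-nonexpansive for some $\rho\in(0,1]$ and $\lambda_k\in[\varepsilon,1+\rho-\varepsilon]$.
\end{itemize}
The projections $U_n=P_{C_n}$ satisfy (A1) with $\delta=1$, but (A1) also admits nonlinear operators. Apart from consistency, it says nothing about the relative position of the sets $C_n$. Assumption (A2) holds when the parameters $N_k$ and $P^k_n$ of the GMSA procedure are bounded, as in \cite[Corollary 3.3]{BC}.

A \emph{boundedly perturbed} run of Algorithm \ref{alg} is a sequence
\begin{equation}\label{eq:pert}
y^{k+1}:=S_k(y^k+\beta_kv^k),
\end{equation}
where $\beta_k\ge0$, $\sum_k\beta_k<\infty$ and $\{v^k\}$ is bounded. An algorithm which converges strongly to a point of $C$ from every starting point is \emph{bounded perturbation resilient} if all its boundedly perturbed runs do so as well.

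\begin{rem}\label{rem:reg}
In \cite{BC}, the family $\{C_n\}$ is called boundedly regular if every bounded sequence with $d(x^k,C_n)\to0$ for each $n$ satisfies $d(x^k,C)\to0$. This never holds for hyperplanes whose intersection has infinite codimension. Indeed, assume $0\in C$ and take an orthonormal sequence $\{x^k\}$ in $C^\perp$. It converges weakly to $0$, so $d(x^k,C_n)\to0$ for each $n$, whereas $d(x^k,C)=1$.
\end{rem}

\subsection{Admissible controls and their congestion}

Let $I_k$ be the index set of $T_k$, so that $1\le|I_k|\le b$. The sequence $\{I_k\}_{k\in\N}$ is the \emph{control}. A \emph{use} of $n$ is a pair $(k,n)$ with $n\in I_k$. It \emph{lies in} an interval $J$ if $k\in J$.

\begin{defn}
Let $\{M_n\}$ be positive integers.
\begin{enumerate}
\item The control is \emph{admissible}, with \emph{window lengths} $M_n$, if every interval of length $M_n$ contains a use of $n$. We regard the window lengths as part of an admissible control.
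\item For $t\ge1$, its \emph{congestion} is
\[
\kappa(t):=\max_{J}\big|\{(k,n)\mid k\in J,\ n\in I_k,\ M_n\ge|J|\}\big|,
\]
where $J$ ranges over the intervals contained in $\{0,\dots,t-1\}$.
\item An admissible control is \emph{steady} if there is $\gamma\in(0,1]$ such that, for each $n$, the times $k_1<k_2<\cdots$ at which $n$ is used satisfy $k_j-k_{j-1}\ge\gamma M_n$ for all $j\ge1$, where $k_0:=-1$.
\end{enumerate}
\end{defn}

The \emph{level} of an index $n$, and of each of its uses, is $\ell(n):=\lceil\log_2M_n\rceil$. Thus $M_n\le2^{\ell(n)}<2M_n$. We put
\[
\cN_\ell:=\{n\mid\ell(n)=\ell\},\qquad \nu_p:=\max\{1,|\cN_0|,\dots,|\cN_p|\}.
\]
Admissibility gives $|\cN_\ell|\le b2^\ell$. If the control is steady or has bounded congestion, then there is $\Lambda\ge1$ such that
\begin{equation}\label{eq:mult}
\text{every interval of length $2^{\ell(n)}$ contains between $1$ and $\Lambda$ uses of $n$.}
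\end{equation}
One can take $\Lambda=1+2/\gamma$ in the first case and $\Lambda=2\sup_t\kappa(t)$ in the second.

\begin{example}\label{ex:ruler}
An admissible control with finitely many indices has $\kappa\le b\max_nM_n$. Next, let $2^{f_k}$ be the largest power of two which divides $k+1$, and let $I_k=\{f_k\}$. This is the control $0,1,0,2,0,1,0,3,\dots$, and $M_n=2^{n+1}$. If $M_{f_k}\ge|J|$, then $k+1$ is a multiple of the least number $2^j$, $j\in\N$, with $2^j\ge|J|/2$. At most two $k\in J$ have this property, so $\kappa\le2$.
\end{example}

\section{Strong convergence without regularity}\label{sec:conv}

Throughout this section we assume (A1)--(A3) and place the origin at a point of $C$. Each $C_n$ is then a closed linear subspace. We write $Q_n:=Id-P_{C_n}$, so that $\|Q_nx\|=d(x,C_n)$.

\subsection{An estimate for a single iteration}

\begin{lem}\label{lem:step}
There is $c=c(b,\varepsilon,\delta)$ such that, for all $k\in\N$ and $x\in\Hs$, there are vectors $s^n\in C_n^\perp$, $n\in I_k$, with
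\[
x-S_kx=\sum_{n\in I_k}s^n,\qquad
\sum_{n\in I_k}\big(\|s^n\|^2+\|Q_nx\|^2\big)\le c\big(\|x\|^2-\|S_kx\|^2\big).
\]
\end{lem}

\begin{proof}
Put $\Delta_V(x):=\|x\|^2-\|Vx\|^2$. We first prove the assertion for a module $V$ of size at most $b$ in place of $S_k$, by induction on the size. In Cases 2 and 3, $c$ is a constant which works for smaller modules, and vectors attached to absent indices are zero.

\textbf{\textit{Case 1:}} $V=Id+\alpha(U_n-Id)$. The cutter inequality holds for all $z$ in the subspace $C_n$. Hence $x-U_nx\in C_n^\perp$ and $\langle x,x-U_nx\rangle\ge\|x-U_nx\|^2$. It follows that $\Delta_V(x)\ge\alpha(2-\alpha)\|x-U_nx\|^2$. Take $s^n=\alpha(x-U_nx)$ and use (A1).

\textbf{\textit{Case 2:}} $V=\sum_j\omega_jV_j$. By convexity, $\Delta_V(x)\ge\sum_j\omega_j\Delta_{V_j}(x)$. With $s^n=\sum_j\omega_js^n_j$ we obtain $\sum_n\|s^n\|^2\le c\Delta_V(x)$ and $\sum_n\|Q_nx\|^2\le c\varepsilon^{-1}\Delta_V(x)$.

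\textbf{\textit{Case 3:}} $V=V_2V_1$. Put $y=V_1x$, so that $\Delta_V(x)=\Delta_{V_1}(x)+\Delta_{V_2}(y)$. Adding the vectors for $V_1$ at $x$ and for $V_2$ at $y$ gives $\sum_n\|s^n\|^2\le2c\Delta_V(x)$. For the indices of $V_2$, use $\|Q_nx\|\le\|Q_ny\|+\|x-y\|$ and $\|x-y\|^2\le bc\Delta_{V_1}(x)$.

Finally, by (A3),
\[
\Delta_{S_k}(x)=\lambda_k\Delta_{T_k}(x)+\lambda_k(1-\lambda_k)\|x-T_kx\|^2\ge\varepsilon\Delta_{T_k}(x).
\]
It remains to multiply the vectors for $T_k$ by $\lambda_k\le2$.
\end{proof}

\subsection{A multiscale estimate}\label{sub:multi}

In this subsection the control is admissible and satisfies \eqref{eq:mult}, and $\{x^k\}$ is any sequence for which
\begin{equation}\label{eq:abs}
x^k-x^{k+1}=\sum_{n\in I_k}s^{k,n}+r^k,\qquad s^{k,n}\in C_n^\perp,\quad r^k\in\Hs .
\end{equation}
We define the energy of an iteration and a weighted proximity function by
\[
E_k:=\sum_{n\in I_k}\big(\|s^{k,n}\|^2+\|Q_nx^k\|^2\big),\qquad
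\Phi_p(v):=\sum_{\ell<p}2^{-\ell}\sum_{n\in\cN_\ell}\|Q_nv\|^2 .
\]
For an interval $J$ of length $2^p$ and a number $K\ge1$, put
\[
E(J):=\sum_{k\in J}E_k,\qquad
L(J):=\sum_{k\in J}\Big(\|r^k\|+\sum_{n\in I_k,\ \ell(n)\ge p}\|s^{k,n}\|\Big),\qquad
\cE_K(J):=E(J)+\frac{L(J)^2}{K}.
\]
Our aim is to bound $\Phi_p$ at the iterates in terms of $\cE_K(J)$.

For $0\le\ell\le p$, let $\cD_\ell$ be the partition of $J$ into intervals of length $2^\ell$. These are the \emph{blocks} of level $\ell$, and $\ell(B)$ denotes the level of a block $B$. Let $R(B)$ be the set of uses $(k,n)$ with $k\in B$ and $\ell(B)\le\ell(n)<p$.

\begin{lem}\label{lem:key}
Let $|J|=2^p$, and suppose that $|I_k|\le K$ for $k\in J$ and $|\cN_\ell|\le K$ for $\ell<p$. Let $\cG$ be a partition of $J$ into blocks, and let $\cT$ be the family of all blocks which contain a member of $\cG$. Assume that $|R(B)|\le K$ for every $B\in\cT$. Choose $t_G\in G$ for each $G\in\cG$, and put
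\[
D:=\sum_{G\in\cG}|G|\,\Phi_p(x^{t_G}),\qquad D_0:=\sum_{G\in\cG}|G|\,\Phi_{\ell(G)}(x^{t_G}).
\]
Then
\begin{equation}\label{eq:sub}
\sum_{G\in\cG}\cE_K(G)\le3\cE_K(J)
\end{equation}
and, with an absolute constant $c_0$,
\begin{equation}\label{eq:key}
D-D_0\le\tfrac1{12}D_0+c_0\Lambda K^2\cE_K(J).
\end{equation}
\end{lem}

\begin{proof}
For $G\in\cG$, the terms of $L(G)$ which do not occur in $L(J)$ are indexed by $R(G)$. Their sum is at most $(KE(G))^{1/2}$. Hence $\sum_GL(G)^2\le2L(J)^2+2KE(J)$, which gives \eqref{eq:sub}.

We turn to \eqref{eq:key}. Abbreviate $E:=E(J)$ and $\cE:=\cE_K(J)$, and write $\lesssim$ for an inequality up to an absolute constant. Put $z^t:=x^{t_G}$ for $t\in G\in\cG$, so that $D=\sum_{t\in J}\Phi_p(z^t)$. Each $B\in\cT$ is a union of members of $\cG$. Therefore, for $t\in B$, the point $z^t$ is one of the points $x^k$, $k\in B$.

Consider the positive operator
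\[
A:=\sum_{\ell<p}2^{-\ell}\sum_{n\in\cN_\ell}Q_n .
\]
It satisfies $\langle Av,v\rangle=\Phi_p(v)$ and $\|A\|\le2K$. Let $\mu\ge2K$ be a parameter, to be chosen at the end. For $0\le\ell\le p$, let $F_\ell$ be the spectral projection of $A$ for $[0,\mu2^{-\ell}]$. In particular, $F_0=Id$. Put $\Pi_\ell:=F_\ell-F_{\ell+1}$ for $\ell<p$ and $\Pi_p:=F_p$. These projections are mutually orthogonal and their sum is $Id$. The spectral theorem and the summation of geometric series give
\begin{equation}\label{eq:high}
\sum_{\ell\le p}2^{-\ell}\|v-F_\ell v\|^2\le\frac2\mu\Phi_p(v),\qquad
\sum_{\ell<p}2^{-\ell}\|\Pi_\ell v\|^2\le\frac2\mu\Phi_p(v),
\end{equation}
and
\begin{equation}\label{eq:low}
\sum_{\ell<p}\sum_{n\in\cN_\ell}\|Q_nF_\ell v\|^2\le\sum_{\ell<p}2^\ell\langle AF_\ell v,F_\ell v\rangle\le2\mu\|v\|^2 .
\end{equation}

\textbf{\textit{Step 1: Almost orthogonality.}} If $w_\ell=F_\ell w_\ell$ for $0\le\ell\le p$, then
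\begin{equation}\label{eq:tri}
\sum_{m<p}2^{-m}\sum_{n\in\cN_m}\Big\|Q_n\sum_{\ell>m}w_\ell\Big\|^2\lesssim\mu\sum_{\ell\le p}2^{-\ell}\|w_\ell\|^2 .
\end{equation}
To see this, put $w:=\sum_\ell w_\ell$ and $\rho_m:=\sum_{\ell\le m}\|w_\ell\|$. Since $\Pi_mw_\ell=0$ for $\ell>m$, we have $\|\Pi_mw\|\le\rho_m$. Hence $\Phi_p(w)\le\mu\sum_m2^{-m}\rho_m^2$. Also, $\|Q_n\sum_{\ell>m}w_\ell\|\le\|Q_nw\|+\rho_m$. So the left side of \eqref{eq:tri} is at most $(2\mu+2K)\sum_m2^{-m}\rho_m^2$. The sequence $2^{-m/2}\rho_m$ is the convolution of $2^{-\ell/2}\|w_\ell\|$ with the summable sequence $\{2^{-i/2}\}_{i\ge0}$, and \eqref{eq:tri} follows from Young's inequality.

\textbf{\textit{Step 2: The frequent uses.}} For $B\in\cD_\ell$, let
\[
\omega_B:=\max_{B'}\Big\|F_\ell\sum_{k\in B'}\ \sum_{n\in I_k,\ \ell(n)<\ell}s^{k,n}\Big\|,
\]
where $B'$ ranges over the subintervals of $B$. We claim that the sum over the blocks of all levels satisfies
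\begin{equation}\label{eq:omega}
Y:=\sum_B\omega_B^2\lesssim\Lambda\mu E .
\end{equation}
For each $B$ fix a maximizing $B'$, and let $y_B$ be the corresponding vector inside the norm. For $k\in B\in\cD_\ell$, put $w_\ell(k):=y_B$ if $k\in B'$ and $w_\ell(k):=0$ otherwise. Put $\varphi_m(k):=\sum_{\ell>m}w_\ell(k)$. Since $y_B=F_{\ell(B)}y_B$ and $s^{k,n}=Q_ns^{k,n}$,
\begin{equation}\label{eq:dual}
Y=\sum_{(k,n)}\langle s^{k,n},Q_n\varphi_{\ell(n)}(k)\rangle\le(EW)^{1/2},\qquad
W:=\sum_{(k,n)}\|Q_n\varphi_{\ell(n)}(k)\|^2 .
\end{equation}
Here the sums are over the uses in $J$ of level less than $p$.

Say that a block $B$ \emph{cuts} a block $H\in\cD_m$ if $\ell(B)>m$ and $\emptyset\ne H\cap B'\ne H$. At most one block of each level cuts a given $H$, and a given $B$ cuts at most two blocks of each level. For $\ell>m$, the function $w_\ell$ is constant on $H$ unless some $B\in\cD_\ell$ cuts $H$, in which case its values on $H$ are $0$ and $y_B$. Hence, for $k,t\in H$ and $n\in\cN_m$,
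\[
\|Q_n\varphi_m(k)\|\le\|Q_n\varphi_m(t)\|+\sum_{B\text{ cuts }H}\|Q_ny_B\| .
\]
We square this, average over $t\in H$ and apply \eqref{eq:mult}, obtaining
\[
\frac{W}{2\Lambda}\le\sum_{t\in J}\sum_{m<p}2^{-m}\sum_{n\in\cN_m}\|Q_n\varphi_m(t)\|^2
+\sum_{m<p}\sum_{H\in\cD_m}\sum_{n\in\cN_m}\Big(\sum_{B\text{ cuts }H}\|Q_ny_B\|\Big)^2 .
\]
By \eqref{eq:tri}, the first term is $\lesssim\mu\sum_t\sum_\ell2^{-\ell}\|w_\ell(t)\|^2\le\mu Y$. For the second term we use
\[
\Big(\sum_{B\text{ cuts }H}\|Q_ny_B\|\Big)^2\lesssim\sum_{B\text{ cuts }H}2^{(\ell(B)-m)/2}\|Q_ny_B\|^2,
\]
which follows from the Cauchy--Schwarz inequality, together with
\[
\sum_{n\in\cN_m}\|Q_ny_B\|^2\le2^m\Phi_p(y_B)\le\mu2^{m-\ell(B)}\omega_B^2 .
\]
The second term is therefore $\lesssim\mu\sum_B\omega_B^2\sum_{m<\ell(B)}2^{(m-\ell(B))/2}\lesssim\mu Y$. Thus $W\lesssim\Lambda\mu Y$, and \eqref{eq:dual} yields \eqref{eq:omega}.

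\textbf{\textit{Step 3: The rare uses.}} Let $u^k:=r^k+\sum_{n\in I_k,\,\ell(n)\ge p}s^{k,n}$, so that $\sum_{k\in J}\|u^k\|\le L(J)$. For a block $B$ and a linear operator $V$, put
\[
h_B(V):=\sum_{(k,n)\in R(B)}\|Vs^{k,n}\|+\sum_{k\in B}\|Vu^k\| .
\]
If $\|V\|\le1$ and $V=VF_{\ell(B)}$, then \eqref{eq:abs} gives
\begin{equation}\label{eq:incr}
\|V(x^k-x^{k'})\|\le\omega_B+h_B(V)\qquad\text{for all }k,k'\in B .
\end{equation}
Let $V_i$ be finitely many operators with $\sum_i\|V_iv\|^2\le a\|v\|^2$ for all $v$, and let $\ell_i$ be any levels. The Cauchy--Schwarz inequality on $R(B)$ and Minkowski's inequality give
\begin{equation}\label{eq:rare}
\sum_i\sum_{B\in\cT\cap\cD_{\ell_i}}h_B(V_i)^2\le2aKE+2\sum_i\Big(\sum_{k\in J}\|V_iu^k\|\Big)^2\le2aK\cE .
\end{equation}
This applies to the operators $\Pi_\ell$ with $a=1$. By \eqref{eq:low}, it also applies to the operators $Q_nF_{\ell(n)}$, $\ell(n)<p$, with $a=2\mu$.

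\textbf{\textit{Step 4: Oscillation on the members of $\cG$.}} Let $G\in\cG$, $g:=\ell(G)$, $z:=x^{t_G}$ and $o_G:=\max_{k\in G}\|x^k-z\|$. Telescoping $\|x^k-z\|^2$ from $t_G$ gives
\[
o_G^2\le\sum_{k\in G}\big(2|\langle x^k-x^{k+1},x^k-z\rangle|+\|x^k-x^{k+1}\|^2\big).
\]
We insert \eqref{eq:abs}. For uses of level less than $g$ we have
\[
|\langle s^{k,n},x^k-z\rangle|\le\|s^{k,n}\|\big(\|Q_nx^k\|+\|Q_nz\|\big),
\]
and, by \eqref{eq:mult}, the sum of $\|Q_nz\|^2$ over these uses in $G$ is at most $\Lambda|G|\Phi_g(z)$. The norms of the remaining terms of \eqref{eq:abs} add up to $L(G)$. Since $|I_k|\le K$, we get
\[
o_G^2\le E(G)+2\big(\Lambda|G|\Phi_g(z)E(G)\big)^{1/2}+2L(G)o_G+2KE(G)+2L(G)^2 .
\]
By the arithmetic-geometric mean inequality, $o_G^2\lesssim\mu^{-1}|G|\Phi_g(z)+\Lambda\mu\,\cE_K(G)$. In view of \eqref{eq:sub},
\begin{equation}\label{eq:osc}
\sum_{G\in\cG}o_G^2\lesssim\mu^{-1}D+\Lambda\mu\cE .
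\end{equation}

\textbf{\textit{Step 5: The iterates at the times of use.}} We claim that
\begin{equation}\label{eq:trace}
Z:=\sum_{G\in\cG}\ \sum_{(k,n)\in R(G)}\|x^k-F_{\ell(n)}x^k\|^2\lesssim K\big(\mu^{-1}D+\Lambda\mu\cE\big).
\end{equation}
For $(k,n)\in R(G)$,
\[
\|x^k-F_{\ell(n)}x^k\|^2=\|x^k-F_{\ell(G)}x^k\|^2+\sum_{\ell(G)\le m<\ell(n)}\|\Pi_mx^k\|^2 .
\]
For each $m$ in the last sum, the block $B\in\cD_m$ which contains $k$ belongs to $\cT$, and $(k,n)\in R(B)$. As $|R(B)|\le K$ on $\cT$, it follows that
\[
\frac ZK\le\sum_{G\in\cG}\max_{k\in G}\|x^k-F_{\ell(G)}x^k\|^2+\sum_{m<p}\ \sum_{B\in\cT\cap\cD_m}\max_{k\in B}\|\Pi_mx^k\|^2 .
\]
By \eqref{eq:high}, the term of $G$ in the first sum is $\lesssim\mu^{-1}|G|\Phi_p(x^{t_G})+o_G^2$, and \eqref{eq:osc} bounds the total. By \eqref{eq:incr}, the term of $B$ in the second sum is
\[
\lesssim2^{-m}\sum_{t\in B}\|\Pi_mz^t\|^2+\omega_B^2+h_B(\Pi_m)^2 .
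\]
Summing by means of \eqref{eq:high}, \eqref{eq:omega} and \eqref{eq:rare} proves \eqref{eq:trace}.

\textbf{\textit{Step 6: Conclusion.}} By the definitions of $D$, $D_0$ and $\cT$,
\[
D-D_0=\sum_{\ell<p}\ \sum_{B\in\cT\cap\cD_\ell}\ \sum_{n\in\cN_\ell}2^{-\ell}\sum_{t\in B}\|Q_nz^t\|^2 .
\]
For each pair $(B,n)$ in this sum, \eqref{eq:mult} provides a use $(k,n)$ in $B$. Distinct pairs give distinct uses, and all of these uses occur in $Z$. By \eqref{eq:incr}, for $t\in B$,
\[
\|Q_nz^t\|\le\|Q_nx^k\|+\|z^t-F_\ell z^t\|+\|x^k-F_\ell x^k\|+\omega_B+h_B(Q_nF_\ell).
\]
We square and sum, using $|\cN_\ell|\le K$, \eqref{eq:high} and \eqref{eq:rare}, and then apply \eqref{eq:omega} and \eqref{eq:trace}. This gives
\[
D-D_0\le5\Big(E+\frac{2K}{\mu}D+Z+KY+4\mu K\cE\Big)\le c_1\Big(\frac K\mu D+\Lambda K\mu\cE\Big),
\]
where $c_1\ge1$ is an absolute constant, independent of $\mu$. Choose $\mu:=13c_1K$. Then $D-D_0\le D/13+13c_1^2\Lambda K^2\cE$, which rearranges to \eqref{eq:key}.
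\end{proof}

We apply the lemma in two ways. The second application needs no bound on the congestion, because heavily congested blocks can cover only a part of $J$.

\begin{prop}\label{prop:quiet}
Let $J$ be an interval of length $2^p$.
\begin{enumerate}
\item If $J\subset\{0,\dots,t-1\}$ and $K\ge2\kappa(t)$, then
\[
\sum_{k\in J}\Phi_p(x^k)\le c_0\Lambda K^2\cE_K(J).
\]
\item If $K\ge b$ and $K\ge\Lambda\nu_p\big(5+\log_2(p+1)\big)$, then
\[
2^p\min_{k\in J}\Phi_p(x^k)\le4c_0\Lambda K^2\cE_K(J).
\]
\end{enumerate}
\end{prop}

\begin{proof}
\textit{(i)} We have $|I_k|\le\kappa(t)$ for $k\in J$. A block of level $\ell\ge1$ consists of two intervals of length $2^{\ell-1}$, and $M_n>2^{\ell-1}$ whenever $\ell(n)\ge\ell$. Hence $|R(B)|\le K$ for every block $B$. By \eqref{eq:mult}, this also gives $|\cN_\ell|\le K$ for $\ell<p$. Apply Lemma \ref{lem:key} to the partition into singletons, for which $D_0=0$.

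\textit{(ii)} We fix $K$ and use induction on $p$. The hypothesis on $K$ is inherited by smaller values of $p$, and the case $p=0$ is trivial since $\Phi_0=0$. Let $p\ge1$ and $a:=\Lambda\nu_p$. Call a block $B$ \emph{crowded} if $|R(B)|>K-a$. The block $J$ is not crowded, because $R(J)=\emptyset$. Let $\cG$ consist of the maximal crowded blocks and of the singletons outside them.

A member $B$ of $\cT$ is either not crowded or is a maximal crowded block. In the latter case, the block $\hat B\supset B$ of the next level is not crowded, and $|R(B)|\le|R(\hat B)|+a\le K$. So Lemma \ref{lem:key} applies.

We next show that the crowded blocks cover at most half of $J$. Let $i:=\lceil\log_2(4p)\rceil$, so that $K-a\ge a(i+1)$. For $B\in\cD_m$, the set $R(B)$ contains at most $a$ uses of each level. If $B$ is crowded, it therefore contains more than $a$ uses whose levels $\ell$ satisfy $m+i\le\ell<p$. The number of such uses in $J$ is at most
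\[
a\sum_{\ell\ge m+i}2^{p-\ell}=a2^{p-m-i+1}.
\]
Hence the crowded blocks of level $m$ cover at most $2^{p-i+1}$ points. Summing over $m<p$ gives at most $2^{p-1}$ points.

All members of $\cG$ have level less than $p$, so we may choose each $t_G$ according to the induction hypothesis. By \eqref{eq:sub}, $D_0\le12c_0\Lambda K^2\cE_K(J)$. By \eqref{eq:key}, $D-D_0\le2c_0\Lambda K^2\cE_K(J)$. Each singleton $\{k\}\in\cG$ contributes $\Phi_p(x^k)$ to $D-D_0$, and the other contributions are nonnegative. There are at least $2^{p-1}$ such singletons, and the assertion follows.
\end{proof}

\subsection{The convergence theorem}

\begin{thm}\label{thm:main}
Assume (A1)--(A3). Suppose that the control is admissible and that one of the following conditions holds:
\begin{itemize}
\item[(a)] its congestion is bounded;
\item[(b)] it is steady and
\[
\sum_{p=0}^\infty\frac1{\min\{\kappa(2^p),\ \nu_p\log(p+2)\}}=\infty .
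\]
\end{itemize}
Then the following statements hold.
\begin{enumerate}
\item Every sequence generated by Algorithm \ref{alg} converges in norm to $P_Cx^0$.
\item Every boundedly perturbed run \eqref{eq:pert} converges in norm to $P_C\big(y^0+\sum_k\beta_kv^k\big)$. In particular, the algorithm is bounded perturbation resilient.
\item Under (a), every sequence generated by Algorithm \ref{alg} satisfies $\sum_k\sum_nM_n^{-1}d(x^k,C_n)^2<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Statement (i) is a special case of (ii), which we prove first. Put $x^k:=y^k+\beta_kv^k$ and $r^k:=-\beta_{k+1}v^{k+1}$, so that $x^{k+1}=S_kx^k-r^k$ and $\sum_k\|r^k\|<\infty$. By Lemma \ref{lem:step}, \eqref{eq:abs} holds with $E_k\le c(\|x^k\|^2-\|S_kx^k\|^2)$. In particular, $\|x^{k+1}\|\le\|x^k\|+\|r^k\|$, and so $\|x^k\|$ converges. With $X:=\sup_k\|x^k\|$,
\[
E_k\le c\big(\|x^k\|^2-\|x^{k+1}\|^2+2X\|r^k\|\big),
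\]
whence $\sum_kE_k<\infty$.

All the vectors $s^{k,n}$ lie in $C^\perp$. Thus $P_Cx^k=P_C(y^0+\sum_{j\le k}\beta_jv^j)$ converges to the asserted limit, and it suffices to show that $x^k-P_Cx^k\to0$. We replace $x^k$ and $r^k$ by their projections onto $C^\perp$. This preserves \eqref{eq:abs}, the numbers $E_k$, the bound $X$ and the convergence of $\|x^k\|$.

Since $x^{k+1}-x^k\to0$ and $E_k\to0$, admissibility gives $Q_nx^k\to0$ for each $n$. Every weak cluster point therefore lies in $C\cap C^\perp$, so $x^k$ converges weakly to $0$. Consequently, for every $m\ge1$,
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}\|x^t\|^2=\lim_{t\to\infty}\langle x^t-x^m,x^t\rangle\le\liminf_{t\to\infty}\Sigma_m(t)+X\sum_{k\ge m}\|r^k\|,
\end{equation}
where
\[
\Sigma_m(t):=\sum_{m\le k<t}\ \sum_{n\in I_k}\|s^{k,n}\|\,\|Q_nx^t\| .
\]
It remains to prove that $\liminf_t\Sigma_m(t)$ tends to $0$ as $m\to\infty$.

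Let $J_p:=\{2^p,\dots,2^{p+1}-1\}$ and $\eta_p:=E(J_p)+(\sum_{k\in J_p}\|r^k\|)^2$. Then $\sum_p\eta_p<\infty$. For $p\ge1$, let $H_p$ be the set of uses $(k,n)$ with $k<2^{p+1}$ and $\ell(n)\ge p$. Splitting this range of $k$ into four equal intervals shows that $|H_p|\le4\kappa(2^{p+1})$.

In each of the two cases below we choose $K_p\ge|H_p|$ which satisfies one of the hypotheses of Proposition \ref{prop:quiet} for $J_p$. Then $\cE_{K_p}(J_p)\le3\eta_p$ by the Cauchy--Schwarz inequality, and there is $t_p\in J_p$ with
\begin{equation}\label{eq:tp}
2^p\Phi_p(x^{t_p})\le12c_0\Lambda K_p^2\eta_p .
\end{equation}

\textbf{\textit{Case (a).}} Take $K_p=K:=4\sup_t\kappa(t)$. By \eqref{eq:mult},
\[
\sum_{k<t_p}\sum_{n\in I_k}\|Q_nx^{t_p}\|^2\le\Lambda2^{p+1}\Phi_p(x^{t_p})+KX^2 .
\]
The first term on the right tends to $0$ by \eqref{eq:tp}. Hence $\liminf_t\Sigma_m(t)\le X(K\sum_{k\ge m}E_k)^{1/2}$, which tends to $0$ as $m\to\infty$.

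\textbf{\textit{Case (b).}} By steadiness, an index $n$ is used at most $t/(\gamma M_n)$ times in $\{0,\dots,t-1\}$. Fix an integer $q$ with $2^q\ge2/\gamma$, and let $p\ge q$. Every $(k,n)\in H_p$ satisfies $\gamma2^{p-1}<\gamma M_n\le k+1\le2^{p+1}$. Hence
\begin{equation}\label{eq:recent}
k\ge2^{p-q}\quad\text{and}\quad\ell(n)\le p+q\qquad\text{for all }(k,n)\in H_p .
\end{equation}
In particular, $|H_p|\le2\Lambda(q+1)\nu_{p+q}$. We may thus take
\[
K_p:=c_2\min\{\kappa(2^{p+q}),\ \nu_{p+q}\log(p+q+2)\},
\]
with a sufficiently large $c_2$ independent of $p$. By assumption, $\sum_p1/K_p=\infty$.

Put $\xi_p:=\sum_{i\le p}2^{(i-p)/2}\eta_i^{1/2}$. By Young's inequality, $\sum_p\xi_p^2<\infty$, and therefore
\begin{equation}\label{eq:liminf}
\liminf_{p\to\infty}K_p\xi_p^2=0 .
\end{equation}
For $i\le p$, steadiness and $M_n^{-1}<2^{1-\ell(n)}$ give
\[
\sum_{k\in J_i}\ \sum_{n\in I_k,\ \ell(n)<p}\|Q_nx^{t_p}\|^2\le4\gamma^{-1}2^i\Phi_p(x^{t_p}).
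\]
We apply the Cauchy--Schwarz inequality on each $J_i$ and use \eqref{eq:tp}. The uses of level less than $p$ contribute to $\Sigma_m(t_p)$ at most a constant times
\[
K_p\eta_p^{1/2}\sum_{i\le p}2^{(i-p)/2}\eta_i^{1/2}\le K_p\xi_p^2 .
\]
The other uses belong to $H_p$. By \eqref{eq:recent}, they contribute at most
\[
X\Big(K_p\sum_{i=p-q}^p\eta_i\Big)^{1/2}\le2^{q/2}X\,(K_p\xi_p^2)^{1/2}.
\]
So $\liminf_t\Sigma_m(t)=0$ by \eqref{eq:liminf}. In view of \eqref{eq:goal}, statement (ii) is proved.

For (iii), apply Proposition \ref{prop:quiet}(i) to $J=\{0,\dots,2^p-1\}$ with $K=4\sup_t\kappa(t)$. Here $r^k=0$ and $\cE_K(J)\le2\sum_kE_k$. Now let $p\to\infty$.
\end{proof}

\begin{rem}
The sets $C_n$ cannot be replaced by arbitrary closed and convex sets. Hundal \cite{Hundal} found two such sets, with a common point, for which alternating projections do not converge in norm. If all the other sets equal $\Hs$, then sequential projections under any admissible control reduce to alternating projections.
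\end{rem}

\section{Sharpness of the conditions on the control}\label{sec:sharp}

We say that a control \emph{guarantees strong convergence} if Algorithm \ref{alg} converges in norm for every Hilbert space, every starting point and all data which satisfy (A1)--(A3) and have this control. To disprove this property we use Kaczmarz's method $x^{k+1}=P_{C_{\sigma(k)}}x^k$, in which the sets are hyperplanes and $I_k=\{\sigma(k)\}$.

Let $\{\tau_m\}_{m\ge1}$ be powers of two and let $\{q_m\}_{m\ge1}$ be integers such that
\begin{equation}\label{eq:param}
\tau_1\ge4,\qquad\tau_{m+1}\ge4\tau_m,\qquad q_1=2,\qquad2\le q_{m+1}\le2q_m .
\end{equation}
Let $d_m$ be the largest power of two not exceeding $\tau_m/q_m$. Then $d_1\ge2$, $d_{m+1}\ge2d_m$, and $2d_m$ divides $\tau_m$. As indices we take $0$ and the pairs $(m,i)$, $1\le i\le q_m$. The pairs are numbered $1,2,\dots$ in lexicographic order, and $(m,i)$ is said to belong to \emph{stage} $m$. Define
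\[
\sigma(k):=\begin{cases}(m,i),&\text{if }k=2\tau_m+(2i-1)d_m+4\tau_{m+1}j\text{ for some }j\in\N,\\ 0,&\text{otherwise.}\end{cases}
\]
Stage $m$ is used only at odd multiples of $d_m$, and its first uses occur, in order, between $2\tau_m$ and $4\tau_m$. Hence $\sigma$ is well defined, and $\sigma(k)=0$ for odd $k$. The control is admissible with $M_0=2$ and $M_{(m,i)}=4\tau_{m+1}$.

\begin{lem}\label{lem:div}
If $\sum_m1/q_m<\infty$, then there are hyperplanes through the origin of $\ell^2$ and a starting point for which Kaczmarz's method with the control $\sigma$ does not converge in norm.
\end{lem}

\begin{proof}
Let $e_0,e_1,\dots$ be the standard basis, $\theta_m:=\pi/(2q_m)$ and $x^0:=e_1$. Define
\[
C_0:=\{e_0\}^\perp,\qquad C_{(m,i)}:=\{-\sin(i\theta_m)e_m+\cos(i\theta_m)e_{m+1}\}^\perp .
\]
With $\tau_0:=0$, we show by induction that
\[
x^{4\tau_m}=\rho_me_{m+1},\qquad\text{where }\rho_m:=\prod_{j=1}^m(\cos\theta_j)^{q_j}.
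\]
Consider the times $4\tau_{m-1}\le k<4\tau_m$. The stages after $m$ have not begun. Stage $m-1$ is not used either, since its first uses precede $4\tau_{m-1}$ and its second uses follow $4\tau_m$. The hyperplane $C_0$ and those of the stages before $m-1$ contain the plane spanned by $e_m$ and $e_{m+1}$. Each hyperplane of stage $m$ is used once, in order. Each of these $q_m$ projections turns the iterate within that plane by the angle $\theta_m$ and multiplies its norm by $\cos\theta_m$. This completes the induction.

Since $(\cos\theta_m)^{q_m}\ge1-\pi^2/(8q_m)>0$, we have $\inf_m\rho_m>0$. The iterates thus have an orthogonal subsequence which is bounded away from $0$.
\end{proof}

\begin{thm}\label{thm:sharp}
Let $h:\N\to[1,\infty)$ be nondecreasing, and let $\alpha>0$.
\begin{enumerate}
\item All admissible controls with $\kappa=O(h)$ guarantee strong convergence if and only if $h$ is bounded.
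\item All steady controls with $\kappa=O(h)$ guarantee strong convergence if and only if $\sum_p1/h(2^p)=\infty$.
\item All steady controls with $M_n\asymp\exp(n^\alpha)$ guarantee strong convergence if and only if $\alpha\ge1/2$.
\end{enumerate}
Whenever the condition fails, strong convergence already fails for Kaczmarz's method in $\ell^2$ under a control of the stated class.
\end{thm}

\begin{proof}
Sufficiency in (i) and (ii) is immediate from Theorem \ref{thm:main}. In (iii), every $n\in\cN_\ell$ satisfies $n^\alpha=\ell\log2+O(1)$. Thus $\nu_p=O(1+p^{1/\alpha-1})$, which is $O(p)$ for $\alpha\ge1/2$. Since $\sum_{p\ge2}1/(p\log p)=\infty$, condition (b) of Theorem \ref{thm:main} holds.

For necessity we choose parameters \eqref{eq:param} with $\sum_m1/q_m<\infty$ and apply Lemma \ref{lem:div}.

\textit{(i)} Let $h$ be unbounded. Take $q_m=2^m$, and take $\tau_m$ so large that $h(2\tau_m)\ge2^{m+1}$. An interval of length at most $M_n$ contains at most one use of $n\ne0$, and at most two uses if $n=0$. For $2\tau_m<t\le2\tau_{m+1}$ we obtain
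\[
\kappa(t)\le2+q_1+\dots+q_m=2^{m+1}\le h(t).
\]

For the other two statements we take $\tau_m=4^m$. Then $M_{(m,i)}=16\tau_m$, and the control is steady with $\gamma=1/8$.

\textit{(ii)} Let $\sum_p1/h(2^p)<\infty$, and put $q_{m+1}:=\min\{2q_m,\,2\lceil h(4^{m+1})\rceil\}$. Then $q_m\le4h(4^m)$ and
\[
\frac1{q_{m+1}}\le\frac1{2q_m}+\frac1{2h(4^{m+1})},
\]
so that $\sum_m1/q_m<\infty$. Let $J\subset\{0,\dots,t-1\}$ be an interval, and let $m\ge1$ be minimal with $16\tau_m\ge|J|$. The nonzero indices with $M_n\ge|J|$ belong to stage $m$ or to later stages. They are used only at multiples of $d_m$, and hence at most $1+16\tau_m/d_m\le1+32q_m$ times in $J$. They are not used in $J$ at all unless $t>4^m$. It follows that $\kappa(t)\le3+128h(t)$.

\textit{(iii)} Let $\alpha<1/2$. Put $n_m:=\lfloor(m\log4)^{1/\alpha}\rfloor$ and
\[
q_{m+1}:=\min\big\{2q_m,\ \max\{2,\,n_{m+1}-n_m\}\big\}.
\]
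The differences $n_m-n_{m-1}$ are asymptotic to a positive multiple of $m^{1/\alpha-1}$. Hence $q_m=n_m-n_{m-1}$ for all large $m$, and $\sum_m1/q_m<\infty$. Moreover, $q_1+\dots+q_m=n_m+O(1)$. An index $n$ of stage $m$ therefore satisfies $n^\alpha=m\log4+O(1)$, and $M_n=4^{m+2}\asymp\exp(n^\alpha)$.
\end{proof}

\begin{rem}
Theorem \ref{thm:sharp} gives exact criteria for classes of controls. We do not claim that the conditions of Theorem \ref{thm:main} are necessary for each individual control. We also do not know whether the factor $\log(p+2)$ in condition (b) can be removed.
\end{rem}

\section{Applications to superiorization and Dynamic String-Averaging}\label{sec:apps}

In superiorization, the perturbations in \eqref{eq:pert} are chosen to reduce an objective function. The theorem of alternatives of Censor and Zaslavski \cite{CZ}, in the form given in \cite[Theorem 4.3]{BC}, presupposes strong convergence of the perturbed sequence. Theorem \ref{thm:main} supplies this without bounded regularity. We repeat the short argument, since our operators need not be nonexpansive.

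\begin{cor}\label{cor:sup}
Under the assumptions of Theorem \ref{thm:main}, let $\phi:\Hs\to\mathbb{R}$ be convex and continuous. In \eqref{eq:pert}, let $\beta_k>0$ and $v^k=-g^k/\|g^k\|$, where $g^k$ is a subgradient of $\phi$ at $y^k$, with $v^k=0$ if $g^k=0$. Then $\{y^k\}$ converges in norm to a point $y\in C$, and at least one of the following holds:
\begin{enumerate}
\item $y$ minimizes $\phi$ over $C$;
\item there is $k_0$ such that $\|y^{k+1}-z\|<\|y^k-z\|$ for all $k\ge k_0$ and all minimizers $z$ of $\phi$ over $C$.
\end{enumerate}
\end{cor}

\begin{proof}
Convergence follows from Theorem \ref{thm:main}(ii). Suppose that minimizers exist and that $y$ is not one of them. Since $\phi$ is Lipschitz near $y$, there are $\eta,L>0$ such that $\|g^k\|\le L$ and $\phi(y^k)\ge\min_C\phi+\eta$ for all large $k$. For such $k$ and every minimizer $z$, we have $\langle g^k,y^k-z\rangle\ge\eta$. Lemma \ref{lem:step}, with the origin at $z$, now gives
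\[
\|y^{k+1}-z\|^2\le\|y^k+\beta_kv^k-z\|^2\le\|y^k-z\|^2-\beta_k(2\eta/L-\beta_k).
\]
Since $\beta_k\to0$, statement (ii) follows.
\end{proof}

\begin{example}[Dynamic String-Averaging for infinite linear systems]
Let $\langle a^n,x\rangle=\zeta_n$, $n\in\N$, be any consistent system with $\|a^n\|=1$, and let $U_n$ be the projection onto the $n$-th hyperplane. Divide the equations into consecutive groups of $q$ members, numbered $0,1,2,\dots$. At iteration $k$, take the group with the number $f_k$ of Example \ref{ex:ruler}. Cover it by strings of bounded length, and let $T_k$ be a convex combination, with weights at least $\varepsilon$, of the compositions of the projections along these strings. The strings and the weights may change at every iteration.

This control is admissible with $M_n=2^{\lfloor n/q\rfloor+1}$, and $\kappa\le2q$. By Theorem \ref{thm:main}, the iterates $x^{k+1}=T_kx^k$ converge in norm to the solution nearest to $x^0$, and
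\[
\sum_{k=0}^\infty\sum_{n=0}^\infty2^{-\lfloor n/q\rfloor}\big(\langle a^n,x^k\rangle-\zeta_n\big)^2<\infty .
\]
The method is bounded perturbation resilient, and Corollary \ref{cor:sup} applies to its superiorized version. Nothing is assumed about the system beyond its consistency.
\end{example}

\end{document}
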